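# A Linear Composition Theorem for Learning Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $g_1,\ldots,g_m$ be $\pm1$-valued concepts, no $v+1$ of which take all $2^{v+1}$ combinations of values. This holds whenever they come from a class whose dual has VC-dimension $v$. We prove that, for constant $v$, every boolean function of $g_1,\ldots,g_m$ is exactly a linear combination of products (XORs) of at most $v$ of them, with total absolute weight $m^{v+o(1)}$. Neither the number $v$ of factors nor the exponent $v$ can be lowered in general.

This gives composition theorems that place no restriction on the hypothesis class of the given learner. For any class $\mathcal C$ and constant $v$, these compositions are agnostically learnable in polynomial time if and only if the XORs of at most $v$ concepts of $\mathcal C$ are. The same holds for agnostic learning from statistical queries. In the on-line model, passing from XORs to compositions multiplies the regret by at most $m^{v+o(1)}$.

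We apply these results to classes that are PAC-learnable in polynomial time from a hypothesis class of constant VC-dimension. Their compositions are agnostically learnable in polynomial time from $m^{2v+o(1)}/\epsilon^2$ examples. If the class also has a deterministic polynomial time exact learner with $q$ equivalence queries, then its compositions are learnable on-line in polynomial time with regret $m^{v+o(1)}\sqrt{qT\log T}$ in $T$ rounds.

## 1 Introduction

The composition theorems of Ben-David, Bshouty and Kushilevitz [BBK97] and of Bshouty [B98] turn a learning algorithm for a class $\mathcal C$ into one for the class $\mathcal C^*$ of functions $F=f(g_1,\ldots,g_m)$, where $g_i\in\mathcal C$ and $f$ is arbitrary. In [B98] the given algorithm must take its hypotheses from a class $\mathcal H$ of constant VC-dimension. The new algorithm lists the possible labelings of a sample, cuts the domain into cells with the resulting hypotheses, and learns a label for each cell. The restriction on $\mathcal H$ is needed both to list the labelings and to bound the number of cells. With noise, the sample bound is a high power of the inverse accuracy.

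In this paper we give a reason for composition that does not involve $\mathcal H$. Call $k$ concepts *independent* if they take all $2^k$ combinations of values. We show that if $v$ is constant and no $v+1$ of the $g_i$ are independent, then
$$F=\sum_{|I|\le v}a_I\prod_{i\in I}g_i\qquad\text{with}\qquad \sum_I|a_I|\le m^{v+o(1)}. \tag{1}$$
The $g_i$ can cut the domain into order $m^v$ cells, and the indicator of a single cell can already require weight of order $m^v$. Thus an arbitrary union of cells costs hardly more than the worst single cell. By (1), under every distribution some XOR of at most $v$ of the $g_i$ has correlation at least $m^{-v-o(1)}$ with $F$, in absolute value. We show that this exponent is optimal.

That a polynomial of degree $v$ exists is the content of the linear algebra proofs of Sauer's lemma [FP83, G97, S97]. These are rank arguments, and learning with noise requires control of the coefficients. Yang, Hanneke and Carbonell [YHC13, YHC15] use the dual fact that a distribution on a VC class is determined by its low order marginals. They estimate the probabilities one pattern at a time. A worst case estimate for one pattern, multiplied by the number of patterns, cannot give an exponent below $2v$ (see section 3.1).

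For arbitrary set systems with $N$ cells, quasi-polynomial weights follow from partial identification [WY12, LZ15], which gives $N^{O(\log N)}$, and from the inclusion-exclusion formulas of [GMPST15]. Short formulas of bounded degree are known for special geometric families such as balls [NW92]. To our knowledge, the optimal exponent for general families of bounded dual VC-dimension was not known.

Our proof deletes concepts one at a time and follows a signed measure on the cells. The loss at each deletion is controlled by the density bound for one-inclusion graphs [HLW94], in a weighted form similar to the one used by Haussler [H95]. Two cells of opposite signs can destroy each other when they merge, and this factor of two leads to the exponent $2v$. The main step is to measure each cell by a discounted maximal function, raised to a power slightly below one. A merger then costs little more than the smaller of the two cells.

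We next use (1) for learning. Agnostic, statistical query and on-line learning of $F$ reduce to the same problem for XORs of at most $v$ concepts. The reductions use the given learner as a black box. They need the bound $v$ only for the concepts that occur in the target, so $\mathcal C$ itself may have unbounded VC-dimension. Under the assumptions of [B98] we construct the learners for XORs. This gives polynomial time algorithms with sample size proportional to $1/\epsilon^2$ and, when $\mathcal C$ is also exactly learnable, with regret proportional to $\sqrt{T\log T}$.

Our optimality claims concern the representation (1). We do not know whether its factor $m^{o(1)}$ is needed, and we do not claim that the sample and regret bounds have the best dependence on $m$. The black box reductions start from a learner for XORs, and we do not claim that a learner for $\mathcal C$ alone suffices.

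**Organization:** Section 2 contains the definitions. In section 3 we prove (1) and the matching lower bound. Section 4 treats the on-line and exact models, and section 5 treats the agnostic, statistical query and malicious noise models.

## 2 Preliminaries

### 2.1 Dual Class and VC Dimension

Boolean functions take the values $\pm1$, so an XOR is a product. We put $\mathrm{sign}(0)=1$. The VC-dimension of $Z\subseteq\{\pm1\}^m$ is the largest size of a set of coordinates on which $Z$ shows every pattern. It does not increase under taking subsets or deleting coordinates. By Sauer's lemma, a set of VC-dimension $d$ has at most $(m+1)^d$ elements. We also use the following bound.

**Lemma 1 ([HLW94])** *If $Z\subseteq\{\pm1\}^m$ has VC-dimension at most $v$, then at most $v|Z|$ unordered pairs of elements of $Z$ differ in exactly one coordinate.*

Let $\mathcal C$ be a class of boolean functions on a finite domain $X$. The VC-dimension of the dual class $\mathcal C^\perp$ is the largest number of independent concepts in $\mathcal C$. It is less than $2^{\text{VC-dim}(\mathcal C)+1}$ [A83]. For $v\ge1$ define:

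- $\mathcal C^m_v$, the class of boolean functions $f(g_1,\ldots,g_m)$ with $g_i\in\mathcal C$ and no $v+1$ of the $g_i$ independent;
- $\mathcal C^*_v=\bigcup_m\mathcal C^m_v$;
- $\mathcal C^{\oplus v}$, the class of functions $\pm g_1\cdots g_j$ with $0\le j\le v$ and $g_i\in\mathcal C$.

Notice that $\mathcal C^{\oplus v}\subseteq\mathcal C^v_v$. If $\text{VC-dim}(\mathcal C^\perp)\le v$ then $\mathcal C^*_v=\mathcal C^*$. By repeating concepts we may always assume $m\ge2v$.

The *weight* of a linear combination, or of a polynomial, is the sum of the absolute values of its coefficients.

### 2.2 The Learning Models

Polynomial time means polynomial in $\log|X|$, the size of the concepts of $\mathcal C$, and the parameters of the model. A learner for $\mathcal C^*_v$ is given $m$ and may use time polynomial in $m$. Hypotheses are arbitrary programs that can be evaluated in polynomial time.

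In the *agnostic* model the examples $(x,y)$ come from a distribution $D$ on $X\times\{\pm1\}$, and $\mathrm{err}(h)=\Pr_D[h(x)\ne y]$. A learner for a class $\mathcal B$ must output, with probability at least $1-\delta$, a boolean $h$ with $\mathrm{err}(h)\le\min_{b\in\mathcal B}\mathrm{err}(b)+\epsilon$. Its time may be polynomial in $1/\epsilon$ and $1/\delta$.

In the *agnostic SQ* model the goal is the same, but the learner sees no examples, labeled or unlabeled. It supplies polynomial time functions $G:X\times\{\pm1\}\to[-1,1]$ and receives $E_D[G]$ up to an inverse polynomial tolerance.

For *malicious noise* of rate $\eta$ we use the model of [B98]. A sample is drawn and labeled by the target, and each example is marked independently with probability $\eta$. An adversary who sees the whole sample then replaces the marked examples arbitrarily.

In the *on-line* model there are $T\ge2$ rounds. In round $t$ the learner receives $x_t$, outputs $p_t\in[-1,1]$, and receives $y_t\in\{\pm1\}$. Its loss is $|p_t-y_t|/2$, the probability that a random prediction with mean $p_t$ is wrong. It has *regret* $R$ for $\mathcal B$ if on every sequence its total loss exceeds the number of mistakes of any $b\in\mathcal B$ by at most $R$. Equivalently,
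$$\sum_{t=1}^T y_t\,\bigl(b(x_t)-p_t\bigr)\le2R\qquad\text{for all } b\in\mathcal B. \tag{2}$$

In the *exact* model the learner proposes hypotheses to an equivalence oracle, which confirms the hypothesis or returns a counterexample.

### 2.3 Consistency Algorithms

Let $\mathcal C\subseteq\mathcal H$. A *consistency algorithm* for $(\mathcal C,\mathcal H)$ takes a labeled sample and, in polynomial time, either rejects it or returns a consistent member of $\mathcal H$. It does not reject a sample that is consistent with a member of $\mathcal C$.

As in [B98], we assume that membership in $\mathcal H$ can be tested in polynomial time. By [B98, Claim 2], a polynomial time PAC learner for $\mathcal C$ from $\mathcal H$ then gives a randomized consistency algorithm. Its answers can be checked. Hence, after polynomially many repetitions, one random choice of coins is good with high probability for all samples of a given length. We therefore treat the algorithm as deterministic.

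Suppose $d=\text{VC-dim}(\mathcal H)$ is constant. Following [B98], extend the accepted labelings of $x_1,x_2,\ldots$ one point at a time. In polynomial time this gives a set $\Sigma_t$ of at most $(t+1)^d$ labelings of $x_1,\ldots,x_t$, each with a consistent hypothesis in $\mathcal H$. The set contains the labeling by every $g\in\mathcal C$, and each of its members extends a member of $\Sigma_{t-1}$.

## 3 The Linear Composition Theorem

We now state our main result. In this statement $v$ need not be constant.

**Theorem 2** *Let $v\ge1$, $m\ge2v$ and $0<\alpha\le1/2$. Let $g_1,\ldots,g_m$ be boolean functions, no $v+1$ of which are independent, and let $F=f(g_1,\ldots,g_m)$, where $f$ takes values in $[-1,1]$. Then $F$ equals a polynomial in $g_1,\ldots,g_m$ of degree at most $2v$ and weight at most*
$$W_0=\Bigl(80\,\alpha^{-5/\alpha}\,(m/v)^{1+3\alpha}\Bigr)^v.$$
*It also equals a polynomial of degree at most $v$ and weight at most $2^{v(v+1)}W_0$.*

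Letting $\alpha$ tend slowly to zero gives $W_0=(m/v)^{(1+o(1))v}$ as $m/v\to\infty$, uniformly in $v$.

Let $Z=\{(g_1(x),\ldots,g_m(x)):x\in X\}$. This set has VC-dimension at most $v$. Fix any $\nu:Z\to\mathbb R$. For $A\subseteq\{\pm1\}^m$ and $I\subseteq[m]$ write
$$\nu(A)=\sum_{z\in A\cap Z}\nu(z),\qquad \hat\nu(I)=\sum_{z\in Z}\nu(z)\prod_{i\in I}z_i .$$
We will prove the inequality
$$\sum_{z\in Z}|\nu(z)|\le W_0\max_{|I|\le2v}|\hat\nu(I)|, \tag{3}$$
and then obtain the theorem by duality.

A set $S\subseteq[m]$ partitions $Z$ into nonempty *cells* according to the values of the coordinates in $S$. Two cells of $S$ are *adjacent* if their patterns on $S$ differ in exactly one coordinate. Let $\phi$ be a nonnegative function on the subsets of $Z$. We say that $\phi$ has *loss* $\lambda$ if, for every $S$ and all adjacent cells $A,A'$ of $S$,
$$\phi(A)+\phi(A')-\phi(A\cup A')\le\lambda\min\{\phi(A),\phi(A')\}.$$
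Let $\Phi(S)$ be the sum of $\phi$ over the cells of $S$.

**Claim 1** *If $\phi$ has loss $\lambda\in[0,2]$, then for every $U\subseteq[m]$ with $|U|\ge2v$,*
$$\Phi(U)\le\Biggl(\prod_{j=2v+1}^{|U|}\frac{j}{j-\lambda v}\Biggr)\max_{|S|=2v}\Phi(S).$$

**Proof:** Deleting $i$ from $S$ merges the pairs of cells that are adjacent along $i$. It leaves the other cells unchanged as sets. Therefore
$$\sum_{i\in S}\bigl(\Phi(S)-\Phi(S\setminus\{i\})\bigr)\le\lambda\sum_{\{A,A'\}\text{ adjacent}}\min\{\phi(A),\phi(A')\}.$$
For $t\ge0$, let $n_t$ be the number of cells of $S$ with $\phi>t$, and let $e_t$ be the number of adjacent pairs among them. The patterns of these cells form a set of VC-dimension at most $v$, so $e_t\le vn_t$ by Lemma 1. The right side above is thus
$$\lambda\int_0^\infty e_t\,dt\le\lambda v\int_0^\infty n_t\,dt=\lambda v\,\Phi(S).$$

Let $\Phi_j$ be the average of $\Phi$ over the $j$-element subsets of $U$. Removing a random element from a random $j$-element subset gives a random $(j-1)$-element subset. Hence $\Phi_{j-1}\ge(1-\lambda v/j)\Phi_j$. The factor is positive for $j>2v$, and we multiply over $j=2v+1,\ldots,|U|$. □

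Define
$$\Delta=\max_{|S|=2v}\ \sum_{A\text{ a cell of }S}|\nu(A)|.$$
A *subcube* $B\subseteq\{\pm1\}^m$ is obtained by fixing some coordinates. Its *width* $w(B)$ is their number.

**Claim 2** *Let $k\ge0$ be an integer. If $B$ is a subcube of width at most $2v+k$, then $|\nu(B)|\le\binom{2v+k}{2v}\Delta$.*

**Proof:** For real $a,b$ we have $|a|+|b|-|a+b|\le2\min\{|a|,|b|\}$. So $\phi(A)=|\nu(A)|$ has loss 2. Choose $U$ that contains the fixed coordinates of $B$ and has $2v\le|U|\le2v+k$. The set $B\cap Z$ is empty or is a cell of $U$, so $|\nu(B)|\le\Phi(U)$. For $\lambda=2$ the product in Claim 1 equals $\binom{|U|}{2v}$. □

Taking $U=[m]$ in this argument gives the exponent $2v$. To reach the exponent $v$ we need a function whose loss is close to 1. Put
$$r=\frac1{1+\alpha},\qquad \xi=\alpha^{1+1/\alpha},$$
so that $\xi^{1-r}=\alpha$. For $A\subseteq Z$ define
$$M(A)=\max_B\ (1-\xi)^{w(B)}\,|\nu(A\cap B)|,$$
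where $B$ ranges over all subcubes, including the whole cube. This definition lets a cell recover a deleted coordinate at the price of a factor $1-\xi$.

**Claim 3** *The function $\phi(A)=M(A)^r$ has loss $1+\alpha$.*

**Proof:** Let $A,A'$ be adjacent along coordinate $i$, and suppose $a=M(A)\ge b=M(A')$. The case $a=0$ is trivial, so let $a>0$, and let $B$ attain the maximum in $M(A)$. We bound $M(A\cup A')$ in two ways.

First use $B$ itself. The cells are disjoint, so the triangle inequality gives
$$M(A\cup A')\ge a-b.$$

Next let $B'$ be the part of $B$ on which coordinate $i$ has the value it has on $A$. Since $a>0$, the set $B'$ is nonempty, so it is a subcube of width at most $w(B)+1$. Also $(A\cup A')\cap B'=A\cap B$. Therefore
$$M(A\cup A')\ge(1-\xi)a.$$

Together these give $M(A\cup A')\ge(1-u)a$, where
$$u=\min\{\xi,\,b/a\}\le\xi^{1-r}(b/a)^r=\alpha\,(b/a)^r.$$
Since $(1-u)^r\ge1-u$, we get $\phi(A\cup A')\ge a^r-\alpha b^r$. Hence
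$$\phi(A)+\phi(A')-\phi(A\cup A')\le(1+\alpha)b^r.\qquad\square$$

**Claim 4** *We have $\sum_{z\in Z}|\nu(z)|\le2^{-v}W_0\,\Delta$.*

**Proof:** We apply Claim 1 with $\phi=M^r$, $\lambda=1+\alpha$ and $U=[m]$. The cells of $[m]$ are single points, so
$$\Phi([m])=\sum_{z\in Z}|\nu(z)|^r.$$

Let $A$ be a cell of a set of size $2v$, and let $B$ be a subcube of width $k$. Then $A\cap B$ is empty or is the intersection of $Z$ with a subcube of width at most $2v+k$. By Claim 2,
$$M(A)\le\Delta\sum_{k\ge0}\binom{2v+k}{2v}(1-\xi)^k=\Delta\,\xi^{-2v-1}\le\Delta\,\xi^{-3v}.$$
So $\Phi(S)\le4^v(\Delta\xi^{-3v})^r$ whenever $|S|=2v$.

Put $\kappa=(1+\alpha)v$, so that $1\le\kappa\le3v/2$. Bernoulli's inequality gives
$$\prod_{j=2v+1}^m\frac j{j-\kappa}\le\prod_{j=2v+1}^m\Bigl(1+\frac1{j-\kappa}\Bigr)^{\kappa}=\Bigl(\frac{m+1-\kappa}{2v+1-\kappa}\Bigr)^\kappa\le\Bigl(\frac{2m}v\Bigr)^\kappa .$$

Since $r<1$, these estimates yield
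$$\sum_z|\nu(z)|\le\Bigl(\sum_z|\nu(z)|^r\Bigr)^{1/r}\le\Bigl(\frac{2m}v\Bigr)^{(1+\alpha)^2v}\,8^v\,\xi^{-3v}\,\Delta .$$
Finally $(1+\alpha)^2\le1+3\alpha$, $2^{(1+\alpha)^2}\le5$ and $\xi^{-3}\le\alpha^{-5/\alpha}$. The last bound is therefore at most
$$\bigl(40\,\alpha^{-5/\alpha}(m/v)^{1+3\alpha}\bigr)^v\Delta=2^{-v}W_0\Delta.\qquad\square$$

**Proof of Theorem 2:** We can write $\Delta=\sum_z\nu(z)u(z)$, where $u$ is a $\pm1$-valued function of $2v$ coordinates. By Parseval's identity and the Cauchy-Schwarz inequality, the multilinear polynomial of $u$ has weight at most $2^v$. Hence $\Delta\le2^v\max_{|I|\le2v}|\hat\nu(I)|$, and Claim 4 gives (3).

Let $K\subseteq\mathbb R^Z$ be the set of functions given by multilinear polynomials of degree at most $2v$ and weight at most $W_0$. It is compact and convex. If the restriction of $f$ to $Z$ were not in $K$, a separating hyperplane would give $\nu$ with
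$$\sum_z\nu(z)f(z)>W_0\max_{|I|\le2v}|\hat\nu(I)|.$$
Since $|f|\le1$, this contradicts (3). The first statement follows.

To lower the degree, take a monomial with index set $I$, where $|I|>v$, and choose $J\subseteq I$ of size $v+1$. Some pattern $c\in\{\pm1\}^J$ does not occur in $Z$, so $\prod_{i\in J}(1+c_iz_i)=0$ on $Z$. This identity writes $\prod_{i\in J}z_i$ as a signed sum of fewer than $2^{v+1}$ monomials of smaller degree. Applying it to every monomial of top degree lowers the degree and multiplies the weight by at most $2^{v+1}$. After at most $v$ such steps the degree is at most $v$. □

From now on $v$ is constant. Taking $\alpha$ of order $\sqrt{\log\log m/\log m}$ for large $m$, we fix an integer
$$W=m^v\exp\bigl(O(\sqrt{\log m\,\log\log m})\bigr)=m^{v+o(1)}$$
that bounds the weight in degree $v$. Since $\mathcal C^{\oplus v}$ is closed under negation, Theorem 2 gives
$$F/W\ \text{ is a convex combination of members of }\mathcal C^{\oplus v},\quad\text{for every }F\in\mathcal C^m_v. \tag{4}$$

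### 3.1 Lower Bound

Theorem 5 of [B98] shows that the number of equivalence queries must in general have an exponent that grows with the dimension. We now show that the degree and the exponent in Theorem 2 are optimal, even if products are replaced by arbitrary bounded functions.

**Theorem 3** *Let $m=v\ell$ with $\ell$ odd. There are a class $\mathcal C$ of $m$ concepts with $\text{VC-dim}(\mathcal C^\perp)=v$ and a function $F\in\mathcal C^m_v$ with the following property. If $F$ is a linear combination of $[-1,1]$-valued functions, each depending on at most $k$ concepts of $\mathcal C$, then $k\ge v$ and the weight is at least $2^{-k}(m/v)^v$.*

**Proof:** Let $X=\{0,\ldots,\ell\}^v$. For $1\le i\le v$ and $1\le a\le\ell$, let $g_{i,a}(x)=-1$ exactly when $x_i\ge a$. A set of these concepts is independent exactly when they use different axes. So the dual VC-dimension is $v$. Let $F$ be the product of all of them, that is, $F(x)=(-1)^{x_1+\cdots+x_v}$.

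Any $k$ concepts cut $X$ into at most $2^k$ boxes, and the sum of $F$ over a box is $0$ or $\pm1$. Hence $|\sum_xF(x)u(x)|\le2^k$ for every $[-1,1]$-valued function $u$ of $k$ concepts. If $k<v$, some axis is not cut. That axis has an even number of points, so the sum is $0$. On the other hand, $\sum_xF(x)^2=(\ell+1)^v$. Taking the inner product of the representation with $F$ proves both statements. □

A single cell can also be this expensive. Let $Z$ consist of the vectors with at most $v$ entries equal to $-1$. Its size equals the number of multilinear monomials of degree at most $v$, so representations of that degree are unique. The indicator of the all-ones vector is $\sum_{|I|\le v}\prod_{i\in I}\frac{z_i-1}{2}$, which has weight at least $2^{-v}\binom mv$.

## 4 The Composition Theorem for the On-line and Exact Models

**Theorem 4** *Let $\mathcal C$ be any class and let $v$ be constant. If $\mathcal C^{\oplus v}$ has an on-line learner ON with regret $R$, then $\mathcal C^m_v$ has an on-line learner with regret $WR=m^{v+o(1)}R$. It runs one copy of ON and uses a constant number of further arithmetic operations per round.*

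The algorithm is in Figure 1. It combines (4) with the usual replacement of a convex loss by its gradient, as in [KW97].

> **Algorithm ON\***, round $t$.
>
> 1. Give $x_t$ to ON and get its prediction $b_t$. Let $P_t=Wb_t$.
> 2. Predict the point of $[-1,1]$ closest to $P_t$.
> 3. Receive $y_t$, and give ON the label $c_t=\mathrm{sign}(y_t-P_t)$.
>
> Figure 1: *An on-line algorithm for $\mathcal C^m_v$.*

**Proof:** Let $F\in\mathcal C^m_v$. We have $|P_t-y_t|=c_t(y_t-P_t)$ and $|F(x_t)-y_t|\ge c_t(y_t-F(x_t))$. Therefore
$$\sum_t\bigl(|P_t-y_t|-|F(x_t)-y_t|\bigr)\le W\sum_tc_t\Bigl(\frac{F(x_t)}W-b_t\Bigr).$$
Inequality (2) holds for ON on the sequence $(x_t,c_t)$, and it is preserved by convex combinations. By (4), the right side is at most $2WR$. Step 2 does not increase the distance to $y_t$. □

The proof uses (4) only at $x_1,\ldots,x_T$, so independence need only be measured on those points. For example, let $\mathcal C$ consist of $n$ boolean variables, a class of unbounded VC-dimension. Exponential weighting of the $O(n^v)$ members of $\mathcal C^{\oplus v}$ has regret $O(\sqrt{T\log n})$. We get, in polynomial time, regret $m^{v+o(1)}\sqrt{T\log n}$ against every function of $m$ variables, provided that no $v+1$ of those variables are independent on the data. The other variables may behave arbitrarily.

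We now construct ON from a consistency algorithm and an exact learner. The hypotheses of the exact learner are unrestricted.

**Theorem 5** *Let $v$ be constant. Suppose $(\mathcal C,\mathcal H)$ has a consistency algorithm, $\mathcal H$ has constant VC-dimension, and $\mathcal C$ has a deterministic polynomial time exact learner with $q\ge1$ equivalence queries. Then $\mathcal C^m_v$ has a polynomial time on-line learner with regret*
$$O\bigl(W\sqrt{qT\log T}\bigr).$$

**Proof:** By Theorem 4 it suffices to get regret $O(\sqrt{qT\log T})$ for $\mathcal C^{\oplus v}$. We make experts from runs of the exact learner, as in [BPS09], and use the sets $\Sigma_t$ of section 2.3 to keep their number polynomial.

For a labeling $\sigma$ of $x_1,\ldots,x_t$, run the exact learner along the sequence. Its current hypothesis predicts the next label, and each wrong prediction is returned to it as a counterexample. If it halts or exceeds its time bound, its last hypothesis stays in force. If $k$ predictions are wrong, put
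$$\pi(\sigma)=T^{-k}(1-1/T)^{t-k}.$$
The values of $\pi$ on the two extensions of $\sigma$ add up to $\pi(\sigma)$. A labeling by a member of $\mathcal C$ has $k\le q$, and hence $\pi(\sigma)\ge T^{-q}/4$.

An expert $E$ at time $t$ consists of a sign and a list $\sigma^1,\ldots,\sigma^j\in\Sigma_t$, where $0\le j\le v$. Its value $E_s$ at time $s\le t$ is the sign times $\prod_i\sigma^i_s$. For a parameter $\mu>0$, give it the mass
$$\frac1{2v+2}\prod_{i=1}^j\pi(\sigma^i)\cdot\exp\Bigl(\mu\sum_{s<t}y_sE_s\Bigr).$$
The learner predicts the average $p_t$ of $E_t$ with respect to these masses. There are polynomially many experts.

Let $Q_t$ be the total mass after the term $s=t$ is added to the exponent, with $Q_0=1$. Extending the labelings and discarding the rejected ones does not increase the total mass. Hoeffding's lemma therefore gives
$$Q_t\le Q_{t-1}\exp(\mu y_tp_t+\mu^2/2).$$
Each $b\in\mathcal C^{\oplus v}$ agrees with some expert in all rounds. Thus
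$$Q_T\ge\exp\Bigl(-\Lambda+\mu\sum_ty_tb(x_t)\Bigr),\qquad\Lambda=\ln(2v+2)+v(q\ln T+\ln4).$$
With $\mu=\sqrt{2\Lambda/T}$ we obtain $\sum_ty_t(b(x_t)-p_t)\le\sqrt{2\Lambda T}$. Computing each $p_t$ to within $1/T$ adds at most 1 to this sum. □

This also gives exact learning when the oracle may return up to a given number $e$ of false counterexamples. Query the hypothesis that maps $x$ to the sign of the next prediction of ON\*. Give each returned point to ON\* with the opposite label. Every such round costs at least $1/2$, while the target errs in at most $e$ rounds. So $T$ counterexamples are possible only if
$$T/2\le e+O\bigl(W\sqrt{qT\log T}\bigr).$$
Under the assumptions of Theorem 5, $O(e+W^2q\log(Wq))$ queries therefore suffice.

## 5 The Composition Theorem for Other Learning Models

**Theorem 6** *Let $\mathcal C$ be any class and let $v$ be constant. Then $\mathcal C^*_v$ is agnostically learnable in polynomial time if and only if $\mathcal C^{\oplus v}$ is. The same is true in the agnostic SQ model. Both statements remain true when the marginal distribution on $X$ is restricted to any given family.*

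In particular, if $\mathcal C$ has constant VC-dimension, then in these models all of $\mathcal C^*$ is learnable as soon as the XORs of at most $\text{VC-dim}(\mathcal C^\perp)$ concepts are.

One direction follows from $\mathcal C^{\oplus v}\subseteq\mathcal C^v_v$. For the other, let ALG be the learner for $\mathcal C^{\oplus v}$. We combine (4) with boosting by relabeling, a method of Kalai and Kanade [KK09] and Feldman [F10].

For $P:X\to\mathbb R$ define
$$\omega(x,y)=\min\{1,\max\{0,\,1-yP(x)\}\}.$$
Let $D_P$ be the distribution obtained by drawing $(x,y)$ from $D$ and flipping $y$ with probability $(1-\omega(x,y))/2$. It has the same marginal on $X$ as $D$. For a function $u$ on $X$ write
$$\langle u\rangle=E_{D_P}[y\,u(x)]=E_D[\omega(x,y)\,y\,u(x)].$$
The algorithm is in Figure 2.

> **Algorithm ALG\*.**
>
> 1. $P\leftarrow0$ and $\gamma\leftarrow\epsilon/(4W)$.
> 2. $h\leftarrow\mathrm{sign}(P)$.
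> 3. Run ALG on $D_P$ with error parameter $\gamma/2$. Let $u$ be its output.
> 4. Estimate $\langle u\rangle$ and $\langle-h\rangle$ to within $\gamma$.
> 5. If the estimate for some $u'\in\{u,-h\}$ is at least $2\gamma$, set $P\leftarrow P+\gamma u'$ and go to 2.
> 6. Return $h$.
>
> Figure 2: *An agnostic algorithm for $\mathcal C^m_v$.*

### 5.1 Analysis

Assume for now that all calls to ALG and all estimates succeed.

**Claim 5** *Step 5 changes $P$ at most $1/\gamma^2$ times.*

**Proof:** Let $\psi(a)=\int_a^\infty\min\{1,\max\{0,1-t\}\}\,dt$. Then $\psi\ge0$, $\psi(0)=1/2$, the derivative of $\psi$ is 1-Lipschitz, and $\psi'(yP(x))=-\omega(x,y)$. A function $u'$ chosen in step 5 has $\langle u'\rangle\ge\gamma$. Adding $\gamma u'$ to $P$ therefore lowers $E_D[\psi(yP(x))]$ by at least
$$\gamma\langle u'\rangle-\gamma^2/2\ge\gamma^2/2.$$
This expectation starts at $1/2$ and stays nonnegative. □

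**Claim 6** *The output satisfies $\mathrm{err}(h)\le\mathrm{err}(F)+\epsilon$ for every $F\in\mathcal C^m_v$.*

**Proof:** Suppose not, so that $E_D[y(F-h)]>2\epsilon$. Where $h(x)\ne y$ we have $\omega=1$. Where $h(x)=y$ we have $y(F-h)\le0$ and $\omega\le1$. Hence
$$\langle F\rangle+\langle-h\rangle\ge E_D[y(F-h)]>2\epsilon.$$

If $\langle-h\rangle>\epsilon\ge4\gamma$, the test in step 5 succeeds. Otherwise $\langle F\rangle>\epsilon$. By (4), some $b\in\mathcal C^{\oplus v}$ then has $\langle b\rangle>\epsilon/W=4\gamma$. The guarantee of ALG gives $\langle u\rangle>3\gamma$, and again the test succeeds. In both cases the algorithm would not have returned $h$. □

There are $O(W^2/\epsilon^2)$ calls and estimates, and we give each a failure probability of a sufficiently small constant times $\delta\gamma^2$. The function $P$ is evaluated in polynomial time by computing its successive versions in order. A statistical query $G$ to $D_P$ is the query
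$$\frac{1+\omega(x,y)}2\,G(x,y)+\frac{1-\omega(x,y)}2\,G(x,-y)$$
to $D$, and step 4 consists of two statistical queries. The marginal on $X$ never changes. This proves Theorem 6. □

### 5.2 Malicious Noise

In [B98] the error $\eta/(1-\eta)+\beta$, which approaches the limit of [KL93], is obtained using a hypothesis class of constant VC-dimension. It can also be obtained from any agnostic learner for XORs.

**Theorem 7** *Let $v$ be constant, and suppose $\mathcal C^{\oplus v}$ is agnostically learnable in polynomial time under all distributions. For $\eta\le1/2$ and $0<\beta\le1$, the class $\mathcal C^*_v$ is learnable with malicious noise of rate $\eta$ to error $\eta/(1-\eta)+\beta$. The time is polynomial, including in $1/\beta$.*

**Proof:** Take $s$ noisy examples. Run ALG\* on the uniform distribution over them, with error parameter $\beta/16$ and failure probability $\delta/3$. Its output has at most $L$ bits, where $L$ is polynomial and does not depend on $s$. Let $\hat\eta$ be the fraction of marked examples.

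The unmarked examples are independent and correctly labeled. For a suitable $s=O((L+\log(1/\delta))/\beta^2)$, Hoeffding's inequality and a union bound show that both of the following hold with probability at least $1-2\delta/3$.

1. $\hat\eta\le\eta+\beta/16$.
2. Every hypothesis of at most $L$ bits has true error within $\beta/4$ of its error on the unmarked examples.

The target errs on at most a fraction $\hat\eta$ of the sample, so the output errs on at most a fraction $\hat\eta+\beta/16$. Since $1-\eta\ge1/2$ and $1-\hat\eta\ge7/16$, its true error is at most
$$\frac{\hat\eta+\beta/16}{1-\hat\eta}+\frac\beta4\le\frac\eta{1-\eta}+\frac{2\beta}7+\frac\beta7+\frac\beta4<\frac\eta{1-\eta}+\beta.\qquad\square$$

### 5.3 The Number of Examples

With a consistency algorithm we can replace boosting by one linear program. We use the following standard consequence of the Rademacher bounds for VC classes, convex hulls and Lipschitz losses.

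**Lemma 8 (see [BM02])** *Let $\mathcal B$ have constant VC-dimension and let $W\ge1$. With probability at least $1-\delta$ over $s$ examples, for every linear combination $P$ of members of $\mathcal B$ of weight at most $W$, the sample mean of $|P(x)-y|$ is within $O(W\sqrt{\log(2/\delta)/s})$ of its expectation.*

**Theorem 9** *Let $v$ be constant. Suppose $(\mathcal C,\mathcal H)$ has a consistency algorithm and $\mathcal H$ has constant VC-dimension. Then $\mathcal C^m_v$ is agnostically learnable in polynomial time from*
$$O\bigl(W^2\log(2/\delta)/\epsilon^2\bigr)=m^{2v+o(1)}\log(2/\delta)/\epsilon^2$$
*examples.*

**Proof:** We use regression with the absolute loss and then choose a threshold, as in [KKMS08]. Draw $s=O(W^2\log(2/\delta)/\epsilon^2)$ examples. Compute $\Sigma_s$, and let $\mathcal H_0\subseteq\mathcal H$ be the corresponding set of hypotheses. Among linear combinations of $\mathcal H_0^{\oplus v}$ of weight at most $W$, find $P$ that minimizes the sample mean of $|P(x)-y|$. This is a linear program of polynomial size.

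Let $F\in\mathcal C^m_v$ have the smallest error. In the representation of $F$ given by Theorem 2, replace each $g_i$ by a member of $\mathcal H_0$ that agrees with it on the sample. The result is feasible for the program and agrees with $F$ on the sample.

The class $\mathcal H^{\oplus v}$ has constant VC-dimension, since by Sauer's lemma it has polynomially many patterns on any set of points. Both $P$ and $F$ are combinations of its members of weight at most $W$. Lemma 8 gives, with probability at least $1-\delta/2$,
$$\tfrac12E_D|P(x)-y|\le\mathrm{err}(F)+\epsilon/2.$$

For $\tau$ uniform in $[-1,1]$, the probability that $\mathrm{sign}(P(x)-\tau)\ne y$ is at most $|P(x)-y|/2$. So some threshold has error at most $\mathrm{err}(F)+\epsilon/2$. The thresholds of the fixed function $P$ have VC-dimension at most 1. Choosing the best one on $O(\log(2/\delta)/\epsilon^2)$ fresh examples adds at most $\epsilon/2$ to the error, with probability at least $1-\delta/2$. □
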